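# On the Generalized Bang-Bang Principle for Continuous Linear Programming Problems with Parabolic Kernels

Claude

*Autonomous unpublished manuscript*

Für stetige lineare Optimierungsprobleme mit einem Volterra-Kern parabolischen Typs und analytischer, nicht identisch verschwindender Zielfunktion wird unter einer punktweisen Slater-Bedingung gezeigt, dass die Schaltfunktion vor der Endzeit nur isolierte Nullstellen hat. Das Ergebnis wird auf die optimale Aufheizung eines glatt berandeten Körpers angewandt.

Для задач непрерывного линейного программирования с вольтерровым ядром параболического типа и ненулевой аналитической целевой функцией при поточечном условии Слейтера доказывается, что функция переключения имеет до конечного момента лишь изолированные нули. Результат применяется к оптимальному нагреву тела с гладкой границей.

We consider continuous linear programs with a Volterra kernel of parabolic type and a non-zero analytic objective. Under a pointwise Slater condition, the switching function is shown to have only isolated zeros before the final time $T$. This is applied to the heating of a smooth body of any dimension by a scalar control, with a thermal stress bound imposed in the whole body or on the surface of a plate or ball. If the constraints raise the optimal value, then the optimal control is unique, and on every interval $[0,T-\varepsilon]$ it consists of finitely many arcs, each with an active constraint.

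## 1. Introduction

We study the form of the optimal solutions of continuous linear programs whose kernels come from parabolic equations. In order to admit a constraint at every point of a heated body, we index the constraints by a compact metric space $\Xi$.

*Primal problem:*

$$\int_0^T a(t)^\top x(t)\,dt=\max!$$

subject to

$$b(t,\xi)^\top x(t)\le c(t,\xi)+\int_0^t K(t,s,\xi)^\top x(s)\,ds\quad\text{for all }\xi\in\Xi \tag{1.1}$$

almost everywhere (a.e.) on $[0,T]$, where $x\in L_\infty(0,T;\mathbb R^N)$. Sign conditions on $x$ are counted among these inequalities.

*Dual problem:*

$$\int_0^T\!\!\int_\Xi c(t,\xi)\,dv_t(\xi)\,dt=\min!$$

subject to

$$\int_\Xi b(t,\xi)\,dv_t(\xi)=\varphi(t),\qquad \varphi(t):=a(t)+\int_t^T\!\!\int_\Xi K(s,t,\xi)\,dv_s(\xi)\,ds \tag{1.2}$$

a.e. on $[0,T]$, where $(v_t)$ is a measurable family of non-negative measures with integrable total mass.

For finite $\Xi$ this is the classical pair of continuous linear programs. The maximum principle of GRINOLD [6] asserts that an optimal $x^0(t)$ maximizes $\varphi(t)^\top x$ among the vectors which are feasible at time $t$. It gives no information where the *switching function* $\varphi$ vanishes. Its use therefore depends on the size of the zero set of $\varphi$.

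The typical example is the heating of a plate studied by TRÖLTZSCH [15]. The control $u$ and the surface temperature $w(t,1)$ are restricted by

$$0\le u(t)\le1,\qquad |u(t)-w(t,1)|\le c, \tag{1.3}$$

where the second inequality limits thermal stresses. Theorem 4.1 of [15] excludes intervals on which all constraints are inactive, provided that the optimal value is positive and *the optimal control is piecewise continuous*. From this, Tröltzsch concluded that a sufficiently regular optimal control is composed of countably many arcs with an active constraint. Such a structure is the basis of the numerical method in [14]. The regularity, however, had to be assumed.

Without the mixed constraint we have $\varphi=a$. This function is analytic, and the structure follows at once; see GLASHOFF and WECK [5], DHAMO and TRÖLTZSCH [4], and TRÖLTZSCH and WACHSMUTH [16] for results of this type. Even then the switching points may accumulate at $T$, as CHRISTOF [3] showed for Neumann control. An almost everywhere principle for finitely many functional state constraints is given in [13].

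For mixed constraints it is known that the multipliers are functions under suitable assumptions (BERGOUNIOUX and TRÖLTZSCH [2], RÖSCH and TRÖLTZSCH [11]). This does not settle the question, because $\varphi$ then solves a Volterra equation whose kernel depends on the unknown active set and is merely measurable in one variable. In a body of higher dimension, the adjoint heat equation even contains sources which may be concentrated at measurably moving points. Neither the backward uniqueness theorem of LIONS and MALGRANGE [9] nor the one-dimensional zero counting of ANGENENT [1] covers such an equation.

Our main result, Theorem 3.1, states that *a non-trivial solution of such a Volterra equation has only isolated zeros of finite order, just as its analytic forcing term does*. For scalar controls and under a pointwise Slater condition, this yields the generalized bang-bang principle, uniqueness, and piecewise continuity before the final time. The data $b$ and $c$ need only be continuous. In Section 4 we treat smooth bodies of any dimension and, as a special case, remove the regularity assumption from [15]. Active pure state constraints are not covered.

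The proof uses three ideas from other fields. We subtract Taylor polynomials from the kernel, as SAWYER [12] and JERISON and KENIG [8] did for elliptic equations. We work at the maximum point of a weighted solution and avoid an exceptional set of exponents, as in the Wiman–Valiron method [7]. Finally, smallness is propagated by an iteration of Osgood type.

## 2. The maximum principle

By $C$ we denote constants which may change from line to line. A function is called analytic on an interval if it is real analytic in a neighbourhood of that interval.

A Borel measure $\nu\ge0$ on $\mathbb C$ is called *admissible* if there are $\gamma\in(0,1)$ and $H\ge1$ such that

$$\operatorname{Re}\mu\ge-H,\quad |\operatorname{Im}\mu|\le H\,(2+|\operatorname{Re}\mu|)^{1/2}\log(2+|\operatorname{Re}\mu|)\quad\text{on }\operatorname{supp}\nu, \tag{2.1}$$

$$\nu\{\operatorname{Re}\mu\le r\}\le Hr^{1-\gamma}\quad\text{for }r\ge1. \tag{2.2}$$

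Since $|\operatorname{Im}\mu|\le\frac12\operatorname{Re}\mu+C$ on the support, we have, for $\zeta\ne0$ in bounded sets,

$$\int|e^{-\mu\zeta}|\,d\nu(\mu)\le C|\zeta|^{\gamma-1}\qquad(|\arg\zeta|\le\pi/4). \tag{2.3}$$

We write $(Kx)(t,\xi)$ for the integral in (1.1). Let $x^0$ be an optimal solution. Our assumptions are as follows.

**(A1)** *(parabolic kernel):* The functions $b$ and $c$ are continuous, and the $\mathbb R^N$-valued kernel has the form

$$K(t,s,\xi)=\int e^{-\mu(t-s)}G(\mu,t,\xi)\,d\nu(\mu).$$

Here $\nu$ is admissible, and $G$ is bounded, $\mathbb C^N$-valued, Borel in $\mu$, and continuous in $(t,\xi)$.

**(A2)** The function $a\in L_1(0,T;\mathbb R^N)$ is analytic on $[0,T)$ and not identically zero.

**(A3)** *(pointwise Slater condition):* There are $\delta>0$ and $\hat x\in L_\infty(0,T;\mathbb R^N)$ such that $b^\top\hat x\le c+Kx^0-\delta$ for all $\xi$ and almost all $t$.

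By Bernstein's theorem, (A1) admits every completely monotone kernel $k(t-s)$ with $k(t)=O(t^{\gamma-1})$ as $t\to0$, because $\nu[0,r]\le e\,k(1/r)$. It also admits finite linear combinations of such kernels with coefficients continuous in $(t,\xi)$, of either sign. Complex exponents $\mu$ will be needed in Section 4. By (2.3), $Kx$ is continuous whenever $x$ is bounded.

The following multiplier rule is of the type proved in [2, 11]. We include the proof, since we need the estimate (2.4) for infinite $\Xi$.

**Theorem 2.1:** *Let $x^0$ be optimal for (1.1), let $a\in L_1$, and suppose (A1), (A3). Then (1.2) has an optimal solution $(v_t)$, the optimal values coincide, and a.e. on $[0,T]$*

$$v_t(\Xi)\le C|\varphi(t)|, \tag{2.4}$$

$$\varphi(t)^\top x^0(t)=\max\{\varphi(t)^\top x: x\in P(t)\}, \tag{2.5}$$

*where $P(t):=\{x\in\mathbb R^N: b(t,\xi)^\top x\le(c+Kx^0)(t,\xi)\text{ for all }\xi\}$. The same $\varphi$ serves in (2.5) for every optimal solution which satisfies (A3).*

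**Proof:** Put $g(x):=c+Kx-b^\top x\in Y:=L_\infty(0,T;C(\Xi))$. If $\vartheta(t):=e^{\lambda(t-T)}$, then (A3) and (2.3) give

$$g\big(x^0+\vartheta(\hat x-x^0)\big)\ge\vartheta\,(\delta-C\lambda^{-\gamma}).$$

For large $\lambda$, the left side is therefore an interior point of the non-negative cone of $Y$. The multiplier theorem for convex programs with a Slater point [10, Section 8.3] yields a non-negative $\Lambda\in Y^*$ with

$$\int_0^Ta^\top x\,dt+\langle\Lambda,g(x)\rangle\le\int_0^Ta^\top x^0\,dt\quad\text{for all }x\in L_\infty. \tag{2.6}$$

Hence $\langle\Lambda,g(x)\rangle=0$ for every optimal $x$. By positivity, $\langle\Lambda,\chi g(x^0)\rangle=0$ for all $\chi\in L_\infty(0,T)$. The left side of (2.6) is affine in $x$ and bounded above, so equality holds for all $x$.

Let the measure $y$ represent $\Lambda$ on $C([0,T]\times\Xi)$, and put

$$\varphi(t):=a(t)+\int_{(t,T]\times\Xi}K(s,t,\xi)\,dy(s,\xi).$$

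Then $\varphi\in L_1$, and the equality in (2.6) and Fubini's theorem give

$$\langle\Lambda,b^\top h\rangle=\int_0^T\varphi^\top h\,dt\quad\text{for all }h\in L_\infty. \tag{2.7}$$

Take $h=\chi\,(x^0-\hat x)$ with a continuous $\chi(t)\ge0$. Then $b^\top h\ge\chi\,(\delta-g(x^0))$, and thus

$$\delta\int\chi\,dy\le C\int_0^T\chi\,|\varphi|\,dt.$$

Consequently $y$ disintegrates as $dv_t\,dt$, and (2.4) holds. Now (2.7) with continuous $h$ gives (1.2). The equality in (2.6) at $x=0$ shows that the two objective values agree, so $(v_t)$ is optimal by weak duality.

Finally, let $x\in\mathbb Q^N$, and let $\chi\ge0$ be bounded, measurable, and zero outside $\{t:x\in P(t)\}$. For $h=\chi\,(x-x^0)$ we have $b^\top h\le\chi g(x^0)$, so $\int\chi\,\varphi^\top(x-x^0)\,dt\le0$. By (A3), the convex set $P(t)$ has interior points for almost all $t$, and its rational points are then dense in it. This proves (2.5). The same argument applies to any other optimal solution satisfying (A3). ∎

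Put

$$F(\mu,s):=\int_\Xi G(\mu,s,\xi)\,dv_s(\xi)\;\frac{\varphi(s)^\top}{|\varphi(s)|^2},$$

with $F=0$ where $\varphi(s)=0$. By (2.4), we may take $F$ to be bounded and Borel, and

$$\varphi(t)=a(t)+\int_t^T\!\!\int e^{-\mu(s-t)}F(\mu,s)\,d\nu(\mu)\,\varphi(s)\,ds. \tag{2.8}$$

Gronwall's inequality for weakly singular kernels shows that $\varphi$ and $v_t(\Xi)$ belong to $L_q$ whenever $a$ does, $1\le q\le\infty$.

## 3. The zeros of the switching function

After reversing time, (2.8) takes the form

$$\varphi(t)=a(t)+\int_0^tk(t,s)\varphi(s)\,ds,\qquad k(t,s)=\int e^{-\mu(t-s)}F(\mu,s)\,d\nu(\mu). \tag{3.1}$$

**Theorem 3.1:** *Let $\nu$ be admissible, let $F$ be a bounded Borel matrix function, and let $a\not\equiv0$ be analytic on $(0,T]$. Then every solution $\varphi\in L_1(0,T;\mathbb C^N)$ of (3.1) is continuous on $(0,T]$. For each $t_0\in(0,T]$ there are an integer $m\ge0$ and a vector $\varphi_0\ne0$ with*

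$$\varphi(t)=(t-t_0)^m\big(\varphi_0+o(1)\big)\quad\text{as }t\to t_0. \tag{3.2}$$

*In particular, $\varphi$ has only finitely many zeros in each interval $[\varepsilon,T]$, $\varepsilon>0$.*

We begin with some reductions. Putting $F=0$ for $s>T$, we can continue $\varphi$ a little beyond $T$. Hence it suffices to consider $t_0<T$.

By (2.3), $k(t,s)$ is holomorphic in $t$ for $|\arg(t-s)|<\pi/4$. Cauchy's estimates give

$$|\partial_t^jk(t,s)|\le C_j(t-s)^{\gamma-1-j}\qquad(s<t). \tag{3.3}$$

If $\varphi\in L_q(\varepsilon,T)$ for all $\varepsilon>0$, then Young's inequality gives the same for every $q'\ge q$ with $1/q-1/q'<\gamma$. After finitely many steps, $\varphi$ is locally bounded on $(0,T]$. It is then continuous by (3.1) and (3.3).

We need two lemmas. For $p\ge2$ put $n:=\lceil p\rceil$, $E_n(z):=\sum_{j<n}z^j/j!$, and

$$R_\mu(\tau,\sigma):=e^{-\mu\sigma}\big(e^{\mu\tau}\mathbf 1_{\{\sigma>\tau\}}-E_n(\mu\tau)\big).$$

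**Lemma 3.2:** *If $r:=\operatorname{Re}\mu>0$ and $\tau>0$, then, with an absolute constant $C$,*

$$\int_0^\infty|R_\mu(\tau,\sigma)|\Big(\frac\sigma\tau\Big)^pd\sigma\le\frac Cr\Big(\frac{|\mu|}r\Big)^n\min\Big\{p,\;1+\frac1{|\log(r\tau/p)|}\Big\}.$$

**Proof:** We have $|R_\mu|\le(|\mu|/r)^n|R_r|$. For $\sigma\le\tau$ this holds term by term, and for $\sigma>\tau$ it follows from the integral form of Taylor's remainder. With $z:=r\tau$, it remains to estimate

$$J:=z^{-p}\int_0^\infty e^{-v}\,\big|e^z\mathbf 1_{\{v>z\}}-E_n(z)\big|\,v^p\,dv.$$

The logarithmic convexity of the gamma function gives

$$n!\ge p^{n-p}\,\Gamma(p+1),\qquad \Gamma(p+1)\le n^{p+1-n}(n-1)!.$$

a) $z\le p$. We bound the modulus in $J$ by $(e^z-E_n(z))+e^z\mathbf 1_{\{v\le z\}}$. Using

$$e^z-E_n(z)\le\frac{z^n}{n!}\,\frac{n+1}{n+1-z}$$

and $e^{1-v}\le1/v$ for $0<v\le1$, we find

$$J\le\frac{n+1}{n+1-z}+z\int_0^1v^{p-z}\,dv\le\frac{2(p+1)}{p+1-z}\le2\min\Big\{p+1,\frac p{p-z}\Big\}.$$

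b) $z\ge p$. We bound the modulus by $E_n(z)+e^z\mathbf 1_{\{v>z\}}$. Since $n-1<p\le z$,

$$E_n(z)\le\frac{z^{n-1}}{(n-1)!}\min\Big\{n,\frac z{z-p}\Big\}.$$

Hence

$$J\le2\min\Big\{n,\frac z{z-p}\Big\}+\int_0^\infty e^{-v}(1+v/z)^p\,dv.$$

The last integral is at most $z/(z-p)$. It is also at most $e^pp^{-p}\Gamma(p+1)\le C\sqrt p$.

With $\ell:=|\log(z/p)|$, the quotients $p/(p-z)$ in a) and $z/(z-p)$ in b) both equal $(1-e^{-\ell})^{-1}$, which is at most $1+1/\ell$. ∎

The next lemma propagates smallness backwards in time.

**Lemma 3.3:** *Let $\varphi$ be as in Theorem 3.1, and let $I\subset(0,T)$ be a compact interval. There are $\varepsilon_0,\theta\in(0,1)$ and constants $C_1,M_0$ with the following property. If*

$$M\ge M_0,\qquad\delta=\delta(M):=\frac{\varepsilon_0}{\log M},\qquad\bar t\in I,\qquad0<\rho\le\frac\delta{40},$$

*and $\eta:=\max_{[\bar t-\rho,\bar t]}|\varphi|$, then*

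$$\max_{[\bar t-\delta/40,\;\bar t]}|\varphi|\le C_1\Big(e^{-M}+\eta^\theta(\delta/\rho)^{3M}\Big). \tag{3.4}$$

**Proof:** All constants will be independent of $M,\bar t,\rho$. We first fix $\varepsilon_0$ and then take $M_0$ sufficiently large.

a) *A shift of the exponents.* Put $\lambda:=M/\delta$ and $r=r(\mu):=\operatorname{Re}\mu+\lambda$. On $\operatorname{supp}\nu$ we have $r\ge\lambda/2$ and $|\operatorname{Im}\mu|\le H\sqrt r\log r$. Let $p\in[M,2M]$ and $n=\lceil p\rceil$. Then

$$\Big(\frac{|\mu+\lambda|}r\Big)^n\le\exp\frac{n\,|\operatorname{Im}\mu|^2}{2r^2}\le\exp\big(C_H\,\delta\log^2\lambda\big),$$

where $C_H\ge1$ depends only on $H$. Choose $\varepsilon_0:=\gamma/(4C_H)$. For large $M$ we have $\log\lambda\le2\log M$. Together with (2.2), this gives

$$\Big(\frac{|\mu+\lambda|}r\Big)^n\le\lambda^{\gamma/2},\qquad\int\frac{d\nu}r\le C\lambda^{-\gamma}. \tag{3.5}$$

b) *A representation formula.* For $0<h\le\delta$ put

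$$g_h(t):=a(t)+\int_0^{\bar t-h}k(t,s)\varphi(s)\,ds.$$

By (2.3), $g_h$ is holomorphic on the disc $|t-\bar t|\le h/2$. It is bounded by $C$ on that disc and on $[\bar t-h,\bar t]$. On $[\bar t-\rho,\bar t]$, equation (3.1) gives $|g_\rho|\le C\eta$. The two-constants theorem for a disc slit along a radius yields an absolute $\theta\in(0,1)$ such that

$$|g_\rho(t)|\le C\eta^\theta\quad\text{for }|t-\bar t|\le\rho/4.$$

For any function $f$ write $\tilde f(\tau):=e^{\lambda\tau}f(\bar t-\tau)$, and let $T_n$ denote the Taylor polynomial of degree $n-1$ at $\tau=0$. For $\rho\le\tau\le\delta$ we have

$$\tilde\varphi(\tau)=\tilde g_\delta(\tau)+\int_\tau^\delta\!\!\int e^{-(\mu+\lambda)(\sigma-\tau)}F(\mu,\bar t-\sigma)\tilde\varphi(\sigma)\,d\nu\,d\sigma.$$

Near $\tau=0$, the function $\tilde g_\rho$ is given by the same expression with lower limit $\rho$. Subtracting its Taylor polynomial, we obtain for $\rho\le\tau\le\delta$

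$$\tilde\varphi(\tau)=(\tilde g_\delta-T_n\tilde g_\delta)(\tau)+T_n\tilde g_\rho(\tau)+\int_\rho^\delta\!\!\int R_{\mu+\lambda}(\tau,\sigma)F(\mu,\bar t-\sigma)\tilde\varphi(\sigma)\,d\nu\,d\sigma. \tag{3.6}$$

The $j$-th Taylor coefficients of $\tilde g_\delta$ and $\tilde g_\rho$ are bounded by $Ce^M(2/\delta)^j$ and $Ce^M\eta^\theta(4/\rho)^j$, respectively. Since $n-1<p\le n$, it follows that

$$|(\tilde g_\delta-T_n\tilde g_\delta)(\tau)|\le Ce^M(4\tau/\delta)^p,\qquad|T_n\tilde g_\rho(\tau)|\le Ce^M\eta^\theta(4\tau/\rho)^p \tag{3.7}$$

on $[\rho,\delta]$. For the first estimate, sum the tail of the series if $\tau\le\delta/4$, and estimate the two terms separately if $\tau>\delta/4$.

c) *The choice of $p$.* We may assume that $\tilde\varphi\not\equiv0$ on $[\rho,\delta]$. Let

$$Q_p:=\max_{\rho\le\tau\le\delta}\tau^{-p}|\tilde\varphi(\tau)|$$

be attained at $\tau_p$. We evaluate (3.6) at $\tau_p$ and use (3.5), (3.7) and Lemma 3.2. The result is

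$$Q_p\le Ce^M\big((4/\delta)^p+\eta^\theta(4/\rho)^p\big)+W(p)\,Q_p, \tag{3.8}$$

where

$$W(p):=C\lambda^{\gamma/2}\int\min\Big\{2M,\;1+\frac1{|\log r-\log(p/\tau_p)|}\Big\}\frac{d\nu}r.$$

Let $M\le p<p'\le2M$. Multiplying the two inequalities which express the maximality of $\tau_p$ and $\tau_{p'}$, we get $\tau_{p'}\le\tau_p$. Therefore

$$\log(p'/\tau_{p'})-\log(p/\tau_p)\ge\log(p'/p)\ge\frac{p'-p}{2M}.$$

For fixed $r$, the set of all $p\in[M,2M]$ with $|\log r-\log(p/\tau_p)|\le\ell$ thus has measure at most $4M\ell$. The mean value over $p$ of the minimum occurring in $W(p)$ is consequently at most

$$1+\int_0^{2M}\min\{1,4/s\}\,ds\le C\log M.$$

By Tonelli's theorem and (3.5), the mean value of $W$ is at most $C\lambda^{-\gamma/2}\log M$. This is less than $1/2$ for large $M$. Hence $W(p)\le1/2$ for some $p\in[M,2M]$, and the last term of (3.8) can be absorbed.

For $\rho\le\tau\le\delta/40$ we now obtain

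$$|\varphi(\bar t-\tau)|\le Q_p\tau^p\le Ce^M\big(10^{-M}+\eta^\theta(\delta/\rho)^{2M}\big).$$

For $0\le\tau\le\rho$ we have $|\varphi(\bar t-\tau)|\le\eta\le C\eta^\theta$. As $e^2<10$ and $e<\delta/\rho$, this proves (3.4). ∎

**Proof of Theorem 3.1:** a) *Either (3.2) holds, or $\varphi$ vanishes to infinite order at $t_0$.* Put $h:=|t-t_0|$, and suppose that $\varphi(t)=O(h^\beta)$. This is true for $\beta=0$. Choose a non-integer $\beta'\in[\beta+\gamma/2,\beta+\gamma]$, put $n:=\lceil\beta'\rceil$, and split the integral in (3.1) at $s=t_0-2h$.

The part $s>t_0-2h$ is $O(h^{\beta'})$. In the other part, expand $k(\cdot,s)$ at $t_0$ up to degree $n-1$. By (3.3), the remainder contributes at most

$$Ch^n\Big(1+\int_{2h}^\infty\sigma^{\beta'-1-n}\,d\sigma\Big)=O(h^{\beta'}).$$

Extending the integral for the $j$-th Taylor coefficient up to $s=t_0$ causes an error of at most

$$Ch^j\int_0^{2h}\sigma^{\beta'-1-j}\,d\sigma=O(h^{\beta'})\qquad(j<n).$$

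Since $a$ is smooth, $\varphi$ is a polynomial of degree less than $\beta'$ plus $O(h^{\beta'})$. If the polynomial is non-zero, its lowest term in $t-t_0$ gives (3.2). Otherwise we repeat the argument with $\beta'$ in place of $\beta$.

b) *Vanishing to infinite order is impossible.* Assume that it occurs. Fix $t_*\in(0,t_0)$ and apply Lemma 3.3 to $I=[t_*,t_0]$. Call an interval *$M$-small* if its length is $\delta(M)/40$ and $|\varphi|\le2C_1e^{-M}$ on it. Letting $\rho\to0$ in (3.4), we see that $[t_0-\delta(M)/40,t_0]$ is $M$-small for every $M\ge M_0$.

Put $\kappa:=\theta/20$. For all sufficiently large $M$,

$$\delta(\kappa M)\le2\delta(M),\qquad(2C_1e^{-M})^\theta\,80^{3\kappa M}\le e^{-\kappa M}.$$

Suppose that an $M$-small interval contained in $I$ has the left endpoint $t'$. Apply (3.4) with $\kappa M$ in place of $M$, with $\rho=\delta(\kappa M)/80$, and with $\bar t=t'+\rho$. It follows that $[t'-\rho,t'+\rho]$ is $\kappa M$-small.

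Now fix a large $M_*$. Start at $t_0$ with $M=\kappa^{-J}M_*$ and repeat this step, at most $J$ times, until $t_*$ is passed. The $J$ steps would move the left endpoint by

$$\frac{\varepsilon_0}{80}\sum_{j=0}^{J-1}\frac1{\log M_*+j\log(1/\kappa)},$$

which tends to infinity with $J$. For large $J$ the intervals therefore cover $I$, and $|\varphi|\le2C_1e^{-M_*}$ on $I$.

Since $M_*$ and $t_*$ are arbitrary, $\varphi=0$ on $(0,t_0]$. Then (3.1) gives $a=0$ on $(0,t_0]$, so $a\equiv0$ by analyticity. This is a contradiction. ∎

We return to the original direction of time.

**Corollary 1** *(generalized bang-bang principle):* *Suppose (A1)–(A3). Then the switching function of Theorem 2.1 is continuous on $[0,T)$ and has only finitely many zeros in each $[0,T-\varepsilon]$. For almost all $t$, at least one constraint is active at $x^0(t)$.*

**Proof:** Apply Theorem 3.1 to (2.8). If $\varphi(t)\ne0$, the maximum in (2.5) cannot be attained at an interior point of $P(t)$. ∎

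**Corollary 2** *(structure and uniqueness):* *Suppose in addition that $N=1$ and that the range of $b$ is $\{-1,1\}$. Write $P(t)=[x_-(t),x_+(t)]$. Then $x_-$ and $x_+$ are continuous, and $x^0$ is the only optimal solution. There is a sequence $0=t_0<t_1<\cdots$, either finite and ending at $T$ or converging to $T$, such that $x^0$ equals $x_+$ and $x_-$ alternately on the intervals $(t_j,t_{j+1})$.*

**Proof:** The sets $\{b=1\}$ and $\{b=-1\}$ are compact subsets of $\Xi$ which do not depend on $t$, so $x_\pm$ are continuous. The sequence is given by the sign changes of $\varphi$.

Let $x^1$ be another optimal solution. Then $x^2:=(x^0+x^1)/2$ is optimal and satisfies (A3), with $(\hat x+x^1)/2$ and $\delta/2$. By Theorem 2.1, $x^0$ and $x^2$ select the same endpoint of their respective intervals $P(t)$. Hence, a.e.,

$$|x^2(t)-x^0(t)|\le\max_\xi|K(x^2-x^0)(t,\xi)|\le C\int_0^t(t-s)^{\gamma-1}|x^2(s)-x^0(s)|\,ds.$$

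Gronwall's inequality gives $x^2=x^0$. ∎

## 4. Application to a parabolic boundary control problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary, and let $E\subset\overline\Omega$ be non-empty and compact. Given $\alpha,c>0$ and $z\in L_2(\Omega)$, we consider

$$\int_\Omega(w(T,\xi)-z(\xi))^2\,d\xi=\min! \tag{4.1}$$

subject to

$$w_t=\Delta w\ \text{ in }\Omega,\qquad\partial_nw=\alpha\,(u(t)-w)\ \text{ on }\partial\Omega,\qquad w(0,\cdot)=0, \tag{4.2}$$

$$0\le u(t)\le1,\qquad|u(t)-w(t,\xi)|\le c\quad\text{for all }\xi\in E, \tag{4.3}$$

where $u\in L_\infty(0,T)$ and (4.3) is required a.e.

Let $A$ be the positive self-adjoint operator $-\Delta$ with the boundary condition $(\partial_n+\alpha)w=0$. Put $S(t,\cdot):=e^{-tA}1$ and $k:=-\partial_tS$. The state is

$$w(t,\xi)=\int_0^tk(t-s,\xi)u(s)\,ds.$$

The parabolic maximum principle gives $k\ge0$, and $0<S(t,\xi)<1$ for $t>0$, $\xi\in\overline\Omega$. It also shows that $w(t',\cdot)\le p$ and $u\le q$ on $(t',t)$ imply

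$$w(t,\xi)\le p\,S(t-t',\xi)+q\,\big(1-S(t-t',\xi)\big). \tag{4.4}$$

The same holds with all inequalities reversed. In particular, feasible states satisfy $0\le w<1$.

The control $u=0$ is feasible, so an optimal control $u^0$ exists by weak compactness. Let $w^0$ be its state, and put

$$w_-(t):=\min_Ew^0(t,\cdot),\qquad w_+(t):=\max_Ew^0(t,\cdot),$$

$$u_+:=\min\{1,w_-+c\},\qquad u_-:=\max\{0,w_+-c\}.$$

**Theorem 4.1:** *Suppose that $u^0$ does not minimize (4.1) over all of $L_\infty(0,T)$, and that one of the following conditions holds:*

*(i) $E=\overline\Omega$;*

*(ii) $\Omega$ is an interval or a ball and $E=\partial\Omega$, or $\Omega$ is arbitrary and $E$ is a single boundary point;*

*(iii) $E$ is arbitrary and $w_+-w_-<2c$ on $[0,T]$, which is automatic for $c\ge1/2$.*

*Then the following statements are true.*

*a) The optimal control is unique. There is a sequence $0=t_0<t_1<\cdots$, either finite and ending at $T$ or converging to $T$, such that $u^0$ equals the continuous functions $u_+$ and $u_-$ alternately on the intervals $(t_j,t_{j+1})$.*

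*b) In cases (i) and (ii), each $(t_j,t_{j+1})$ splits into finitely many intervals, on each of which one of the equations*

$$u^0=0,\qquad u^0=1,\qquad u^0=w_-+c,\qquad u^0=w_+-c$$

*holds. In case (i), two intervals suffice.*

*c) If $z\in C(\overline\Omega)$ and the integral of $w^0(T,\cdot)-z$ over $\partial\Omega$ is non-zero, then the sequence in a) is finite.*

To verify (A1), we use a contour integral in place of the eigenfunction expansion. It is here that the logarithm in (2.1) is needed.

**Lemma 4.2:** *There are an admissible measure $\nu$, with $\gamma=1/2$, and a bounded function $G$, Borel in $\mu$ and continuous in $\xi\in\overline\Omega$, such that*

$$k(t,\xi)=\int e^{-\mu t}G(\mu,\xi)\,d\nu(\mu).$$

*Moreover, for $\xi\in\partial\Omega$,*

$$k(t,\xi)=\alpha(\pi t)^{-1/2}+O(|\log t|)\quad\text{as }t\to0. \tag{4.5}$$

**Proof:** For $\operatorname{Re}\zeta\ge1$, the function $U:=A(\zeta^2+A)^{-1}1$ solves

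$$(\zeta^2-\Delta)U=0,\qquad(\partial_n+\alpha)U=\alpha.$$

We approximate it by the classical boundary layer expansion. Let $\varrho$ be the distance to $\partial\Omega$, which is smooth in a collar $\varrho\le3\varrho_0$. Put $V_0:=0$, and solve along the normals the transport equations

$$2\nabla\varrho\cdot\nabla V_j+V_j\Delta\varrho=\Delta V_{j-1}\qquad(j=1,\dots,J).$$

The boundary values are $V_1=\alpha$ and $V_j=-(\partial_n+\alpha)V_{j-1}$ for $j\ge2$. Let $\chi$ be smooth, equal to $1$ for $\varrho\le\varrho_0$ and to $0$ for $\varrho\ge2\varrho_0$. Then

$$V:=\chi\Big(e^{-\zeta\varrho}\sum_{j=1}^J\zeta^{-j}V_j-\zeta^{-J}V_J\Big)$$

satisfies $(\partial_n+\alpha)V=\alpha$ exactly, and

$$\|(\zeta^2-\Delta)V\|_\infty\le C\big(|\zeta|^{2-J}+e^{-\varrho_0\operatorname{Re}\zeta}\big). \tag{4.6}$$

Fix an integer $m>d/4$. The operator $(1+A)^{-1}$ is bounded on $L_\infty$, and $(1+A)^{-m}$ maps $L_2$ into $L_\infty$. The norm of $(\zeta^2+A)^{-1}$ on $L_2$ is at most $1$, since $|\zeta^2+s^2|\ge(\operatorname{Re}\zeta)^2$ for real $s$. The identity

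$$(\zeta^2+A)^{-1}=\sum_{j<m}(1-\zeta^2)^j(1+A)^{-j-1}+(1-\zeta^2)^m(1+A)^{-m}(\zeta^2+A)^{-1}$$

thus bounds the norm of $(\zeta^2+A)^{-1}$ on $L_\infty$ by $C|\zeta|^{2m}$.

Choose $J=2m+4$ and $L\ge\max\{1,(2m+2)/\varrho_0\}$. On the curve

$$\zeta=L\log(e+|\eta|)+i\eta,\qquad\eta\in\mathbb R,$$

the estimate (4.6) gives $\|U-V\|_\infty\le C|\zeta|^{-2}$. On this curve, therefore,

$$\|U\|_\infty\le C|\zeta|^{-1},\qquad U=\alpha\zeta^{-1}+O(|\zeta|^{-2})\ \text{ on }\partial\Omega. \tag{4.7}$$

The image of the curve under $\zeta\mapsto\zeta^2$ encircles $(-\infty,0]$. By the spectral theorem and Cauchy's formula,

$$k(t,\cdot)=Ae^{-tA}1=\frac1{\pi i}\int e^{\zeta^2t}\,U\,\zeta\,d\zeta.$$

Let $\nu$ be the image of $d\eta$ under $\mu=-\zeta^2$. Then

$$\operatorname{Re}\mu=\eta^2-L^2\log^2(e+|\eta|),\qquad|\operatorname{Im}\mu|=2L|\eta|\log(e+|\eta|),$$

so (2.1) and (2.2) hold with $\gamma=1/2$. The density $G$ is bounded by (4.7), and it is continuous in $\xi$ by elliptic regularity. The second part of (4.7), inserted into the contour integral, gives (4.5). ∎

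**Proof of Theorem 4.1:** We first show that (iii) holds in all cases. In case (ii) we have $w_+=w_-$, by symmetry if $E=\partial\Omega$.

In case (i) we claim that $w_+-w_-\le c$. Otherwise the difference equals $c$ at some $t'$ and exceeds $c$ on an interval $(t',t'']$. There, (4.3) implies $w_-\le u^0\le w_+$. Apply (4.4) with $p=w_+(t')$ and $q=\max_{[t',t'']}w_+$ at a point where the value $q$ is attained. Since $S>0$, we get $q=p$. In the same way, $w_-\ge w_-(t')$ on $[t',t'']$. This contradicts the choice of the interval.

a) The control $u^0$ maximizes $\int_0^Ta\,u\,dt$ subject to (4.3), where

$$a(t):=\int_\Omega k(T-t,\xi)\big(z(\xi)-w^0(T,\xi)\big)\,d\xi.$$

This is a problem (1.1) with $b=\pm1$, in which $\Xi$ consists of two copies of $E$ and two further points. Lemma 4.2 gives (A1). It also shows that $a$ is integrable and analytic for $t<T$. If $a\equiv0$, then $u^0$ would be an unconstrained minimizer of the convex functional (4.1). Hence (A2) holds.

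By (iii) and $0\le w^0<1$, the continuous functions $u_\pm$ satisfy $u_-<u_+$ on $[0,T]$. Thus (A3) holds with $\hat x=(u_-+u_+)/2$. All optimal controls have the same final state, so they solve the same linear program. Corollary 2 now proves a).

b) Consider case (i), and suppose that $u^0=u_+$ on $(t_j,t_{j+1})$. Here $u_+>w_-$. For each $t'$ in this interval, the reversed inequality (4.4) and $S<1$ give $w_-(t)>w_-(t')$ for $t$ slightly larger than $t'$. So $w_-$ is strictly increasing, and $w_-+c$ crosses the level $1$ at most once. Likewise, where $u^0=u_-$, the function $w_+$ is strictly decreasing as long as it is positive. Hence $w_+-c$ crosses zero at most once.

In case (ii), put $y:=w_+=w_-$ and write $k(t)=k(t,\xi)$, $\xi\in E$. On $(t_j,t_{j+1})$ we have $u^0=f_j(y)$, where $f_j(y)$ is either $\min\{1,y+c\}$ or $\max\{0,y-c\}$. Let $y_*$ be the corner of $f_j$. Then

$$y(t)-y_*=a_j(t)+\int_{t_j}^tk(t-s)\beta(s)\big(y(s)-y_*\big)\,ds \tag{4.8}$$

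on $(t_j,t_{j+1}]$, with a measurable $\beta$ satisfying $0\le\beta\le1$. The forcing term

$$a_j(t):=-y_*+\int_0^{t_j}k(t-s)u^0(s)\,ds+f_j(y_*)\int_0^{t-t_j}k(s)\,ds$$

is analytic for $t>t_j$.

If $a_j\equiv0$, then $y\equiv y_*$ on this interval, and nothing remains to be proved. Otherwise, by Theorem 3.1, the zeros of $y-y_*$ in $(t_j,t_{j+1}]$ can accumulate only at $t_j$. To exclude this, we may suppose that $y(t_j)=y_*$.

If $j=0$, then $y_*=0$. This forces $c=1$ and $u^0=1$ on $(0,t_1)$, so $y>0$ there.

If $j\ge1$, let $\bar y$ be the response to the control which equals $u^0$ before $t_j$ and the constant $f_{j-1}(y_*)$ afterwards. On $(t_{j-1},T]$, the function $\bar y-y_*$ satisfies an equation of the form (4.8), starting at $t_{j-1}$ and with $\beta=0$ after $t_j$. It vanishes at $t_j$, so Theorem 3.1 gives $\bar y(t)-y_*=O(|t-t_j|)$; this is trivial if the forcing term is zero. On the other hand, by (4.5),

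$$y(t)-\bar y(t)=\big(f_j(y_*)-f_{j-1}(y_*)+o(1)\big)\,2\alpha\sqrt{(t-t_j)/\pi}\qquad(t\downarrow t_j).$$

The difference $f_j(y_*)-f_{j-1}(y_*)$ is non-zero, because $u_-(t_j)<u_+(t_j)$. Hence $y\ne y_*$ immediately after $t_j$, and b) follows.

c) By Green's formula,

$$a(t)=\alpha\int_{\partial\Omega}e^{-(T-t)A}\big(z-w^0(T,\cdot)\big).$$

The semigroup is strongly continuous on $C(\overline\Omega)$, so $a$ is bounded and has a non-zero limit at $T$. By (2.8), $\varphi$ is bounded and has the same limit. Its zeros therefore cannot accumulate at $T$. ∎

**Corollary 3** *(the plate):* *Suppose that problem (4.1)–(4.4) of [15], with any $z\in L_2(0,1)$, has a positive optimal value. Then its optimal control is unique. For every $\varepsilon>0$, the interval $[0,T-\varepsilon]$ splits into finitely many intervals, on each of which one of the equations*

$$u^0=0,\qquad u^0=1,\qquad u^0-w^0(\cdot,1)=c,\qquad u^0-w^0(\cdot,1)=-c$$

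*holds. If $z$ is continuous and $w^0(T,1)\ne z(1)$, the same is true on $[0,T]$.*

**Proof:** Extend $z$ and $w$ evenly to $\Omega=(-1,1)$ and apply case (ii). The even eigenfunctions $\cos c_n\xi$, where $c_n\tan c_n=\alpha$, are complete among the even functions. Their eigenvalues are distinct, and $\cos c_n\ne0$. By the uniqueness theorem for Dirichlet series, $a\equiv0$ would imply $w^0(T,\cdot)=z$. Thus $u^0$ is not an unconstrained minimizer. ∎

The piecewise continuity assumed in [15] is therefore a consequence of optimality on every interval $[0,T-\varepsilon]$. For a general target $z$, we do not exclude an accumulation of switching points at $T$ itself.
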